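# Level Sets Determine the Sample Complexity of Robust Single-Index Recovery under Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-index models whose covariates come from an unknown sub-Gaussian distribution, with heavy-tailed noise and a small constant fraction of adversarial samples. For every smooth link $f$ we identify the sample exponent of efficient recovery. It is an integer $m(f)$, possibly infinite, that measures how well a level set of $f$ can serve as the nodes of a Gaussian quadrature rule. We give a polynomial-time algorithm that uses $O(d^{m(f)}\log d)$ samples, and a matching statistical query lower bound of $d^{m(f)-o(1)}$. Under a stability condition the algorithm reaches error $O(\sigma\sqrt\epsilon)$, the rate known for Gaussian designs. The exponent equals $1$ exactly for strictly monotone links. It is at least $3$ for all other links, and every integer from $3$ on occurs. In particular, efficient phase retrieval from sub-Gaussian measurements with the small-ball property has exponent $2$ on clean data and exponent $3$ under any small constant contamination. Under a Gaussian design both exponents are $1$.

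## 1 Introduction

In a single-index model (SIM), the response depends on the covariates $X\in\mathbb R^d$ through one hidden unit vector:
$$Y=f(\beta^\star\cdot X)+\sigma\zeta .\tag{1}$$
Examples include linear regression, phase retrieval ($f(z)=z^2$), and neurons with GeLU or Swish activation. For Gaussian $X$ and clean data, the sample complexity of efficient recovery is governed by the generative exponent [DPLB24].

Das, Chatterjee and Batra [DCB26] allow heavy-tailed noise and an adversary who rewrites an $\epsilon$ fraction of the sample. For Gaussian $X$, and a class of links containing these examples, they obtain error $O(\sigma\sqrt\epsilon)$ from $\tilde O(d)$ samples in near-linear time. They ask which links admit efficient robust recovery, and they leave sub-Gaussian designs open.

Their warm start relies on Stein's identity. For an unknown design with dependent coordinates there is no such identity, and the matrices used for spectral initialization can all be multiples of the identity. The obstacle is computational, since exhaustive search still fits the model from $O(d)$ samples (Lemma 4.7).

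**Question 1.** For a given link, how many samples does efficient robust recovery need if the design is known only to be sub-Gaussian?

**Our Contributions.** We answer this for every smooth link. The answer depends only on the level sets of $f$. Let $m(f)$ be the least $m$ for which no level set carries a distribution, other than a point mass, that agrees with some Gaussian in its first $2m-1$ moments and has no larger $2m$-th moment.

**Theorem 1.1 (Informal).** *For every well-conditioned sub-Gaussian design and every small constant $\epsilon$, polynomial time and $O(d^{m(f)}\log d)$ contaminated samples suffice to fit (1) to any fixed accuracy. If $\beta^\star$ is stably identifiable, $\tilde O(d^{m(f)}+d/\epsilon)$ samples give parameter error $O(\sigma\sqrt\epsilon)$. Conversely, for every $\epsilon>0$, efficient statistical query (SQ) algorithms need the equivalent of $d^{m(f)-o(1)}$ samples to fit the model, even on isotropic designs.*

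| Link | $m(f)$ |
|---|---|
| Strictly monotone (logistic, tanh, probit) | $1$ |
| Phase retrieval, GeLU, Swish | $3$ |
| Hermite polynomial of degree $N\ge2$ | $N+1$ |

These exponents refer to the worst design. For phase retrieval the lower bound persists under the usual small-ball condition. For GeLU and Swish, a margin condition on the design restores exponent $1$ (Section 5.1).

### 1.1 Technical Overview

Let $b$ be a current estimate and $w=\beta^\star-b$ its error. Given the noiseless label, the index $\beta^\star\cdot X$ is confined to a level set. This limits how Gaussian the residual $w\cdot X$ can look.

**Contribution 1.** If $w\cdot X$ passes Gaussian moment tests up to order $2m(f)$, conditionally on the label, on $b\cdot X$ and on a proposed variance, then $w$ is small (Theorem 3.4). The top-order test is one-sided, because outliers can inflate an even moment but cannot deflate it.

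Under a Gaussian design, a failed test gives a tensor of bounded Frobenius norm, whose leading singular vectors correlate with $w$. For general designs this breaks down. We instead express $X$ through a hidden Gaussian vector and a hidden bounded covariance matrix.

**Contribution 2.** A semidefinite relaxation of this hidden structure can be fitted to $O(d^m\log d)$ contaminated samples. The hidden variance in direction $w$ can then be guessed with inverse-polynomial probability. Two rounds of fitting and guessing either reveal a direction correlated with $w$ or imply that all tests pass (Proposition 4.6).

**Contribution 3.** Every distribution on a level set that defeats the tests can be completed, using an arbitrarily small fraction of outliers, to an SQ-hard instance (Theorem 5.1). Hence the two exponents coincide.

#### 1.1.1 Related Work

Eldar and Mendelson [EM14] proved that sub-Gaussian phase retrieval is statistically possible under a small-ball condition. The sub-Gaussian results of [KL18, KS20] assume independent coordinates. SIMs have been studied under spherically symmetric and nearly Gaussian designs [BPZ23, JKMS25], and multi-index models under log-concave designs [DKM26]. Wang et al. [WZDD23] learn GeLU and Swish neurons with adversarial labels under a margin condition.

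Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24] brought Gaussian comparison into robust statistics, to certify sub-Gaussian moment bounds. Our Lemma 4.2 is a short consequence of van Handel's comparison theorem [vH25] and the coupling of Hua, Song and Tudose [HST26]. Chen and Sanz-Alonso [CS26] use a martingale coupling in a related way to bound polynomials of sub-Gaussian vectors.

Several other ideas have precedents. Conditioning on labels and on directions already found appears in [DIKZ25], and the role of the observed radius in [JKMS25]. Our guessing step is a relative of the covering nets of [BH15]. The final descent follows [PSBR20, DCB26]. The lower bound uses the hidden-direction method and the quadrature instances of [DKS17]. The $d^2$ barrier for a clean hidden $\pm1$ direction is known [DDW21].

### 1.2 Organization of the paper

Section 2 gives the model and tools. Section 3 defines the exponent and proves the structural theorem. Section 4 gives the algorithm, and Section 5 the lower bound and applications. Two proofs are deferred to Appendix A.

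## 2 Preliminaries

**Notation.** We assume $d\ge2$ and extend $u\cdot x$ bilinearly to complex vectors. Let $\mathcal D=\{\Sigma\succeq0:\operatorname{Tr}\Sigma\le1\}$. Define Hermite polynomials by $\sum_j \mathrm{He}_j(t;s)\lambda^j/j!=e^{\lambda t-\lambda^2s/2}$. Then $\mathrm{He}_j(t;0)=t^j$ and
$$\mathrm{He}_j(t;s-a)=\sum_{r\le j/2}\pi_{jr}\,a^r\,\mathrm{He}_{j-2r}(t;s),\qquad \pi_{jr}=\tbinom j{2r}(2r-1)!!.\tag{2}$$
A law has the first $q$ moments of $\mathcal N(0,s)$ exactly when $\mathrm{He}_1(\cdot;s),\dots,\mathrm{He}_q(\cdot;s)$ have mean zero under it.

The symmetric tensor $H_j(g)$ is defined by $\langle H_j(g),u^{\otimes j}\rangle=\mathrm{He}_j(u\cdot g;u\cdot u)$. For $G\sim\mathcal N(0,I)$ we have $\mathbb E\langle H_j(G),T\rangle^2\le j!\|T\|_F^2$.

For a form $F$ of degree $j$, put
$$\|F\|_{\rm sp}=\min\{\|R\|_{\rm op}:F(u)=\langle u^{\otimes\lceil j/2\rceil},Ru^{\otimes\lfloor j/2\rfloor}\rangle\text{ for all }u\}.$$
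This norm is semidefinite representable, and $|F(u)|\le\|F\|_{\rm sp}\|u\|^j$. As is customary, we use real arithmetic and treat bounded semidefinite programs as solvable in polynomial time.

**Problem Setup.**

**Definition 2.1 (Strong contamination).** A sample is *$\epsilon$-contaminated* if an adversary, after seeing $n$ independent draws, has replaced at most $\epsilon n$ of them arbitrarily.

**Definition 2.2 (The model).** For $K\ge1$, call $X$ a *$K$-design* if $\mathbb EX=0$, $\mathbb EXX^\top\succeq K^{-2}I$, and $\mathbb P(|u\cdot X|>t)\le2e^{-t^2/(2K^2)}$ for all unit $u$ and $t\ge0$. Clean data follow (1) with an unknown $K$-design, $0\le\sigma\le K$, and $\zeta$ independent of $X$.

**Assumption 2.3.** The link is non-constant and $C^2$, and $f''$ grows at most polynomially. The noise $\zeta$ has a fixed law with mean $0$ and variance $1$. Either $f$ grows at most quadratically, or the characteristic function of $\zeta$ vanishes identically on no interval.

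This assumption holds throughout. The *prediction error* of a unit vector is $\Delta(u)=\|f(u\cdot X)-f(\beta^\star\cdot X)\|_{L^2}$. Let $\mathcal S$ be the set of unit vectors with $\Delta(u)=0$; no method can tell these apart. The model is *$\kappa$-stable* if $\Delta(u)\ge\kappa\operatorname{dist}(u,\mathcal S)$ for all unit $u$.

### 2.1 Tools

Write $X\preceq_{\rm cx}X'$ if $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$.

**Fact 2.4 ([vH25, Theorem 1.1]).** There is a universal $C_0\ge1$ such that every $K$-design satisfies $X/(C_0K)\preceq_{\rm cx}G/2$.

**Fact 2.5 ([HST26, Proposition 3.3], [Caf00]).** If $X$ is finitely supported and $X\preceq_{\rm cx}G/2$, there is a coupling with $\mathbb E[G\mid X]=X$ in which the law of $G$ given $X$ has a log-concave density with respect to $\mathcal N(0,I)$. Such a law is a $1$-Lipschitz image of $\mathcal N(0,I)$.

**Fact 2.6 ([Tro12]).** Let $R_i$ be fixed $D_1\times D_2$ matrices and $s^2=\max(\|\sum R_iR_i^\top\|_{\rm op},\|\sum R_i^\top R_i\|_{\rm op})$. For independent standard Gaussians or random signs $\gamma_i$, we have $\mathbb P(\|\sum\gamma_iR_i\|_{\rm op}>ts)\le(D_1+D_2)e^{-t^2/2}$.

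**Fact 2.7 (Vector contraction [Mau16]).** For $L$-Lipschitz $F_i:\mathbb R^q\to\mathbb R$, maps $a_i$ into $\mathbb R^q$, and independent random signs,
$$\mathbb E\sup_t\sum_i\gamma_iF_i(a_i(t))\le\sqrt2L\,\mathbb E\sup_t\sum_{i,l}\gamma_{il}\,a_{i}(t)_l.$$

**Fact 2.8 ([DKP20]).** Let $\epsilon'=\epsilon+\log(1/\tau)/n$ be below a universal constant. There is a polynomial-time mean estimator with the following property. With probability $1-\tau$ over $n$ draws from a law with covariance at most $s^2I$, its error on every $\epsilon$-contamination of these draws is $O(s\sqrt{\epsilon'+d\log d/n})$.

## 3 Level Sets and Gaussian Moments

**Definition 3.1 (Quadrature exponent).** A *mask of order $m$* for $f$ is a probability measure $\nu$ on a single level set of $f$, not a point mass, such that for some Gaussian law $\Gamma$,
$$\int z^j\,d\nu=\int z^j\,d\Gamma\quad(1\le j<2m),\qquad\int z^{2m}\,d\nu\le\int z^{2m}\,d\Gamma.$$
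The mask is *exact* if the last relation is an equality. The *quadrature exponent* $m(f)$ is the least $m\ge1$ for which no mask of order $m$ exists, or $\infty$ if there is no such $m$.

A mask of order $m$ is also a mask of every lower order. Affine changes of the variable $z$ preserve $m(f)$.

**Proposition 3.2.** *If $f$ is strictly monotone then $m(f)=1$, and otherwise $m(f)\ge3$. If every level set has at most $N$ points, then $f$ has no exact mask of order $N$, and $m(f)\le N+1$. Equality holds for $f=\mathrm{He}_N(\cdot;1)$ with $N\ge2$.*

*Proof.* An injective link has no mask. Otherwise some level set has two points. The uniform law on them has skewness $0$ and kurtosis $1<3$, so it is a mask of order $2$.

For a level set $\{z_1,\dots,z_l\}$ with $l\le N$, the polynomial $\prod_i(z-z_i)^2$ has mean zero under $\nu$ and positive mean under every nondegenerate Gaussian. This excludes exact masks of order $N$, and hence all masks of order $N+1$.

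Finally, Gauss quadrature on the zeros of $\mathrm{He}_N$ matches $2N-1$ moments. It gives mean zero to the monic polynomial $\mathrm{He}_N^2$, so its $2N$-th moment is below the Gaussian one. It is therefore a mask of order $N$. ∎

We now define the moment tests. Let $1/\eta$ be an integer. A *cell* is a point $c$ of the grid $(\eta\mathbb Z\cap[-1/\eta,1/\eta])^3$, and $v_c$ is its last coordinate. Round a point of $\mathbb R^3$ by clipping each coordinate to $[-1/\eta,1/\eta]$ and then moving it, independently and without bias, to a neighbouring grid value. Let $\varphi_c$ be the probability of landing at $c$. The functions $\varphi_c$ sum to one and are $O(1/\eta)$-Lipschitz.

For $\|b\|\le2$, $\Sigma\in\mathcal D$ and $w=\beta^\star-b$, put
$$\psi_c(x,y)=\varphi_c(y,\;b\cdot x,\;x^\top\Sigma x),\qquad t_{c,j}=\mathbb E\big[\psi_c(X,Y)\,\mathrm{He}_j(w\cdot X;v_c)\big].\tag{3}$$

**Definition 3.3.** The pair $(b,\Sigma)$ is *$\eta$-calibrated of order $m$* if $\sum_c|t_{c,j}|\le\eta^{1/3}$ for $1\le j<2m$ and, when $m\ge2$, also $\sum_ct_{c,2m}\le\eta^{1/3}$. It is *exactly* calibrated if the first bound holds for $j=2m$ too.

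**Theorem 3.4.** *Suppose $f$ has no mask of order $m$, and let $\delta>0$. For all $\eta$ below a threshold depending only on $f,m,K,\delta$ and the law of $\zeta$, every $\eta$-calibrated pair of order $m$ satisfies $\|\beta^\star-b\|\le\delta$. For $m\ge2$ and exactly calibrated pairs, it suffices that $f$ has no exact mask of order $m$.*

*Proof.* Suppose there are counterexamples with $\eta\to0$, in any dimensions. Put $Z=\beta^\star\cdot X$, $W=w\cdot X$, $U=Z-W$ and $V=X^\top\Sigma X$. The variables $Z,W$ are uniformly sub-Gaussian. By Minkowski's inequality, each moment of $V$ is uniformly bounded.

Pass to a subsequence along which $(Z,W,V)$ converges in law and $\sigma$ converges. In the limit, $Y=f(Z)+\sigma\zeta$ with $\zeta$ independent of $(Z,W,V)$, and $\mathbb EW^2\ge\delta^2/K^2$.

The rounding errors tend to zero in probability. By uniform integrability, the limit satisfies $\mathbb E[\phi(Y,U,V)\mathrm{He}_j(W;V)]=0$ for all bounded Lipschitz $\phi$ and $1\le j<2m$. If $m\ge2$, it also satisfies $\mathbb E\,\mathrm{He}_{2m}(W;V)\le0$. Taking $\phi$ to be a complex exponential gives
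$$\mathbb E[e^{it\sigma\zeta}]\cdot\mathbb E\big[e^{i(tf(Z)+t'U+t''V)}\,\mathrm{He}_j(W;V)\big]=0.$$

The second factor vanishes identically. If the first factor is nonzero on a dense set, this follows by continuity. If $f$ grows at most quadratically, then $f(Z)$ has an exponential moment, so the second factor is analytic in $t$, and it vanishes near $t=0$. By uniqueness of Fourier transforms,
$$\mathbb E[\mathrm{He}_j(W;V)\mid f(Z),U,V]=0\qquad(1\le j<2m).\tag{4}$$

Let $\nu$ be the conditional law of $Z$ given $(f(Z),U,V)$. It lives on one level set, and by (4) it has the first $2m-1$ moments of $\mathcal N(U,V)$. If $m=1$, then $f$ is injective, so $\nu$ is the point mass at $U$. Thus $W=0$, a contradiction.

Let $m\ge2$. The conditional mean of $\mathrm{He}_{2m}(W;V)$ is the $2m$-th moment of $\nu$ minus that of $\mathcal N(U,V)$. It is zero on $\{V=0\}$. It is strictly positive on $\{V>0\}$, since otherwise $\nu$ would be a mask. Its expectation is at most zero, so $V=0$ almost surely. Then $\mathbb EW^2=\mathbb EV=0$, again a contradiction.

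Under exact calibration, (4) also holds for $j=2m$. On $\{V>0\}$ the law $\nu$ would be an exact mask, and we conclude as before. ∎

## 4 Polynomial-Time Robust Recovery of SIMs

**Theorem 4.1.** *Let $m=m(f)<\infty$, $K\ge1$ and $\delta\in(0,1)$. There are $C_1,\epsilon_0>0$, depending only on $f,K,\delta$ and the law of $\zeta$, with the following property. Given an $\epsilon$-contaminated sample with $\epsilon\le\epsilon_0$ and $n\ge C_1d^m\log d$, Algorithm 1 runs in time $n^{C_1}$, and with probability at least $0.9$:*

*(a) Its list $\mathcal L$ has at most $d^{C_1}$ unit vectors, and one of them is within $\delta$ of $\beta^\star$.*

*(b) Its selected vector satisfies $\Delta(\beta_0)\le\delta$.*

*(c) Suppose the model is $\kappa$-stable, $\delta$ is small in terms of $f,K,\kappa$, and $n\ge C_1d\log(d/r)/\epsilon$ for some $r\in(0,1)$. Then $\operatorname{dist}(\hat\beta,\mathcal S)\le C_1(\sigma\sqrt\epsilon+r)$. Here $C_1,\epsilon_0$ also depend on $\kappa$.*

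*If $\epsilon=0$, parts (a) and (b) hold for every $m\ge2$ such that $f$ has no exact mask of order $m$.*

Part (a) needs no identifiability, and it uses the link only to set constants. A long list is unavoidable: under the uniform law on $\{\pm1\}^d$, all coordinate vectors give the same phase retrieval model.

**Algorithm 1 (Robust recovery).**

1. Grow a tree of depth $T$ from the root $b=0$. The children of $b$ are the vectors $b\pm\lambda e$ of norm at most $2$, where $e$ ranges over the output of Algorithm 2 on input $b$.
2. Let $\mathcal L$ consist of the nonzero nodes, normalized.
3. Let $\beta_0$ minimize a truncated squared loss over $\mathcal L$.
4. For part (c), run robust gradient descent from $\beta_0$ to obtain $\hat\beta$.

### 4.1 Warm Start via Gaussian Pseudo-Couplings

Divide $X$ by $C_0K$ and rescale the link accordingly, so that $X\preceq_{\rm cx}G/2$. Put $k=2m$. In this subsection and in Appendix A, $C$ depends only on $m$, and $C_\eta$ only on $m$ and $\eta$. For a vector $g$ and a symmetric matrix $A$, define the following form in $u$:
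$$\mathcal H_j(u;g,A)=\mathrm{He}_j(u\cdot g;\,u\cdot u-u^\top Au)=\sum_r\pi_{jr}(u^\top Au)^r\langle H_{j-2r}(g),u^{\otimes(j-2r)}\rangle .$$

**Lemma 4.2.** *The pair $(X,Y)$ can be coupled with $G\sim\mathcal N(0,I)$ and a random matrix $0\preceq A\preceq I$ so that $(u\cdot X)^j=\mathbb E[\mathcal H_j(u;G,A)\mid X,Y]$ for all $u$ and $j$.*

The proof is in Appendix A. We cannot observe $(G,A)$, so we search for a relaxation of its law.

**Definition 4.3.** A *pseudo-coupling* assigns to each cell $c$ a linear functional $\tilde{\mathbb E}_c$ on polynomials in $(g,A)$ of degree at most $2k$, such that:

- (P1) $\tilde{\mathbb E}_c[p^2]\ge0$ whenever $\deg p\le k$.
- (P2) $\tilde{\mathbb E}_c\|Aq\|^2\le\tilde{\mathbb E}_c\|q\|^2$ for every vector $q$ of polynomials of degree less than $k$.
- (P3) $\sum_c\tilde{\mathbb E}_c[p(g)]=\mathbb Ep(G)$ whenever $\deg p\le2k$.

These are semidefinite constraints. Write $\|p\|_c^2=\tilde{\mathbb E}_c|p|^2$ and $\|p\|_\sim^2=\sum_c\|p\|_c^2$, where $p$ may depend on $c$. By (P1), these are seminorms obeying Cauchy–Schwarz. For $\deg p<k$, symmetric $S$ and $l\le k$,
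$$\|\langle A,S\rangle p\|_c\le\|S\|_{\rm nuc}\|p\|_c,\qquad\|\langle H_l(g),T\rangle\|_\sim\le\sqrt{l!}\,\|T\|_F.\tag{5}$$
For the first bound, take a unit vector $e$ and note that $\tilde{\mathbb E}_c(e^\top Ae\,p)^2\le\tilde{\mathbb E}_c\|Aep\|^2\le\tilde{\mathbb E}_cp^2$. Then diagonalize $S$. The second bound follows from (P3).

**Fitting.** Fix an accuracy $\theta\in(0,1)$. The input of Fit is a family $(\psi_c)$, which is either as in (3) or the single function $\psi\equiv1$. It finds weights $\omega\in[0,1]^n$ with $\sum_i(1-\omega_i)\le\epsilon n$, and a pseudo-coupling, such that for all $c$ and $0\le j\le k$,
$$\Big\|\frac1n\sum_i\omega_i\psi_c(x_i,y_i)(u\cdot x_i)^j-\tilde F_{c,j}(u)\Big\|_{\rm sp}\le\theta,\qquad\text{where }\tilde F_{c,j}(u)=\tilde{\mathbb E}_c\mathcal H_j(u;g,A).$$
This is a semidefinite program of polynomial size. Let $F_{c,j}(u)=\mathbb E[\psi_c(X,Y)(u\cdot X)^j]$.

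**Lemma 4.4.** *For all $\eta,\theta$ there are $C_1,\epsilon_0$ such that, for $n\ge C_1d^m\log d$, the following holds with probability $0.99$. For every contamination with $\epsilon\le\epsilon_0$ and every input, Fit is feasible. Every solution satisfies, for $\|u\|\le1$,*
$$|F_{c,j}(u)-\tilde F_{c,j}(u)|\le C\theta\quad(j<k),\qquad F_{c,k}(u)\le\tilde F_{c,k}(u)+C\theta.\tag{6}$$
*If $\epsilon=0$, the two-sided bound also holds for $j=k$.*

This is also proved in Appendix A.

**Guessing.** Given a pseudo-coupling, write the positive semidefinite quadratic form $S\mapsto\|\langle A,S\rangle\|_\sim^2$ as $\|\Phi(S)\|^2$, where $\Phi(S)=(\langle S_l,S\rangle)_l$ for symmetric matrices $S_l$. Comparing coefficients gives $\sum_lS_l^2=\sum_c\tilde{\mathbb E}_cA^2\preceq I$.

Put $t=\sqrt{2\log(4d)}$ and $\tau=\theta^4/(2t)$. The procedure Guess draws $z\sim\mathcal N(0,\tau^2I)$ and returns the minimizer over $\mathcal D$ of $\|\Phi(\Sigma)-z\|^2+\|\Sigma\|_F^2$.

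**Lemma 4.5.** *For each fixed $\|w\|\le1$, with probability at least $\frac12(4d)^{-4/\theta^8}$ the output of Guess satisfies*
$$\|\langle A,\Sigma\rangle-w^\top Aw\|_\sim^2+\|\Sigma\|_F^2\le\theta^4+w^\top\Sigma w.\tag{7}$$

*Proof.* Write $z=\Phi(ww^\top)+\tau\gamma$. First-order optimality in the direction of $ww^\top\in\mathcal D$ gives
$$\|\Phi(\Sigma-ww^\top)\|^2+\|\Sigma\|_F^2\le w^\top\Sigma w+\tau\langle\gamma,\Phi(\Sigma-ww^\top)\rangle\le w^\top\Sigma w+2\tau\Big\|\sum_l\gamma_lS_l\Big\|_{\rm op}.$$
The set $E=\{\gamma:\|\sum\gamma_lS_l\|_{\rm op}\le t\}$ is symmetric, and it has standard Gaussian measure at least $1/2$ by Fact 2.6. Our $\gamma$ has law $\mathcal N(\mu,I)$, where $\|\mu\|\le1/\tau$ by (5). By symmetry,
$$\mathbb P(\gamma\in E)=e^{-\|\mu\|^2/2}\int_E\cosh(\mu\cdot x)\,d\mathcal N(0,I)(x)\ge\tfrac12e^{-1/(2\tau^2)}.\qquad∎$$

**Algorithm 2 (Candidate directions at $b$).** Each call to Guess is repeated $J$ times independently, and every outcome is pursued.

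1. If $m=1$, set $\Sigma=0$. Otherwise run Fit with $\psi\equiv1$, and then Guess, to obtain $\Sigma$.
2. Run Fit with the functions (3) for $(b,\Sigma)$, and then Guess, to obtain $\Sigma'$.
3. Using the second pseudo-coupling, compute $T_{c,r,l}=\tilde{\mathbb E}_c[(\langle A,\Sigma'\rangle-v_c)^rH_l(g)]$ for $l\ge1$ and $2r+l\le k$. View it as a $d\times d^{l-1}$ matrix.
4. Output an orthonormal eigenbasis of $M=\Sigma+\Sigma'+\sum_{c,r,l}T_{c,r,l}T_{c,r,l}^\top$.

**Proposition 4.6.** *Assume $m\ne2$ or $\epsilon=0$. For every small enough $\eta$ there is $\theta>0$ such that the following holds on the event of Lemma 4.4. Suppose $w=\beta^\star-b$ has norm at most $1$, and each guess satisfies (7) for its own pseudo-coupling. Then $\operatorname{Tr}M\le C_\eta$, and either $w^\top Mw>\theta^4$ or $(b,\Sigma)$ is $\eta$-calibrated of order $m$. If $\epsilon=0$ and $m\ge2$, the calibration is exact.*

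*Proof.* Cauchy–Schwarz and (5) give $\|T_{c,r,l}\|_F\le(1+|v_c|)^r\sqrt{l!}$, which bounds the trace. Assume from now on that $w^\top Mw\le\theta^4$. The right side of (7) is then at most $2\theta^4$ for each guess.

*Step 1: the first guess passes a fourth-moment test.* Let $m\ge2$. We claim that
$$|\mathbb E\,\mathrm{He}_4(w\cdot X;X^\top\Sigma X)|\le C\theta.\tag{8}$$
Let $u=w+i\xi$ with $\xi\sim\mathcal N(0,\Sigma)$. Then $\mathrm{He}_4(w\cdot x;x^\top\Sigma x)=\mathbb E_\xi(u\cdot x)^4$.

Since $4<k$ or $\epsilon=0$, the bound (6) is two-sided in degree $4$. By polarization it extends to complex $u$, with error $C\theta\|u\|^4$. So it suffices to bound $\mathbb E_\xi|\tilde F_4(u)|$ for the first pseudo-coupling. The $H_4$ term vanishes by (P3), so (5) gives
$$|\tilde F_4(u)|=\big|6\,\tilde{\mathbb E}[(u^\top Au)\langle H_2(g),u^{\otimes2}\rangle]+3\,\tilde{\mathbb E}(u^\top Au)^2\big|\le C\|u\|^2\|u^\top Au\|_\sim.$$
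Now decompose
$$u^\top Au=\langle A,ww^\top-\Sigma\rangle-\langle A,\xi\xi^\top-\Sigma\rangle+2i\,w^\top A\xi.$$
The squared seminorm of the first term is at most $2\theta^4$. The expected squared seminorms of the other two terms are
$$2\sum_l\operatorname{Tr}(S_l\Sigma S_l\Sigma)\le2\|\Sigma\|_{\rm op}\qquad\text{and}\qquad4\sum_lw^\top S_l\Sigma S_lw\le4\|\Sigma\|_{\rm op}.$$
We have $\|\Sigma\|_{\rm op}\le\sqrt2\theta^2$ and $\mathbb E\|u\|^4\le C$. Cauchy–Schwarz now gives (8).

*Step 2: the terms involving $g$ are negligible.* Work with the second pseudo-coupling. Put $\alpha=w^\top Aw$ and $\alpha'=\langle A,\Sigma'\rangle$. By (2), $t_{c,j}=\sum_r\pi_{jr}(-v_c)^rF_{c,j-2r}(w)$. Replace $F$ by $\tilde F$ using (6), and apply (2) again. For $j<k$ this gives
$$t_{c,j}=\sum_r\pi_{jr}\,\tilde{\mathbb E}_c\big[(\alpha-v_c)^r\langle H_{j-2r}(g),w^{\otimes(j-2r)}\rangle\big]\pm C_\eta\theta.$$
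For $j=k$ it holds as an upper bound, because $F_{c,k}$ has coefficient $+1$. It is two-sided if $\epsilon=0$.

Factoring the difference of powers and using (5) gives
$$\|(\alpha-v_c)^r-(\alpha'-v_c)^r\|_c\le C_\eta\|\alpha-\alpha'\|_c\le C_\eta\theta^2.$$
So each expectation with $l=j-2r\ge1$ is within $C_\eta\theta^2$ of $\langle T_{c,r,l},w^{\otimes l}\rangle$. That quantity is at most $(w^\top Mw)^{1/2}\le\theta^2$ in absolute value. Therefore, with the same convention for $j=k$,
$$t_{c,j}=\mathbb 1\{j\text{ even}\}\,(j-1)!!\;\tilde{\mathbb E}_c(\alpha-v_c)^{j/2}\pm C_\eta\theta.\tag{9}$$
Choose $\theta$ so that all errors of the form $C_\eta\theta$, summed over cells, are at most $\eta$. For $m=1$ only $j=1$ is tested, and we are done.

*Step 3: the hidden variance is close to $v_c$.* Let $V=X^\top\Sigma X$. Rounding changes $V$ by at most $\eta(1+V^2)$. Hence (8) implies $|\sum_ct_{c,4}|\le C\eta$. Summing (9) over cells with $j=4$ gives $\|\alpha-v_c\|_\sim^2\le C\eta$.

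For $1\le r\le m$, we use (5) and the case $j=0$ of (6) to get
$$\|(\alpha-v_c)^{r-1}\|_\sim^2\le\sum_c(1+|v_c|)^{2r-2}\,\tilde{\mathbb E}_c[1]\le\mathbb E(2+V)^{2r-2}+\eta\le C.$$
By Cauchy–Schwarz, $\sum_c|\tilde{\mathbb E}_c(\alpha-v_c)^r|\le C\sqrt\eta$. Inserting this in (9) bounds every required test by $C\sqrt\eta\le\eta^{1/3}$. ∎

### 4.2 Selection and Robust Gradient Descent

Here $C$ may also depend on $f$ and $K$. Let $[t]_L$ denote $t$ clipped to $[-L,L]$.

**Lemma 4.7.** *For every $\delta>0$ there are $L,C_1,\epsilon_0$ such that, for $n\ge C_1d$ and $\epsilon\le\epsilon_0$, with probability $0.99$ all unit vectors $u$ satisfy*
$$\Big|\frac1n\sum_i\big(f([u\cdot x_i]_L)-[y_i]_L\big)^2-\Delta(u)^2-\sigma^2\Big|\le\delta^2/4.$$

*Proof.* The squares of $f(u\cdot X)$, $f([u\cdot X]_L)$ and $Y$ are uniformly integrable over all $u$, $L$ and all models. So for large $L$ the population loss is within $\delta^2/8$ of $\mathbb E(f(u\cdot X)-Y)^2=\Delta(u)^2+\sigma^2$.

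For fixed $L$, the loss is bounded and Lipschitz in $u\cdot x$. Symmetrization and Fact 2.7 bound its expected uniform deviation by $O_L(\sqrt{d/n})$. Contamination adds $O_L(\epsilon)$. Markov's inequality finishes the proof. ∎

**Lemma 4.8.** *Suppose the model is $\kappa$-stable. There are $D_0,\epsilon_0,C_1$, depending only on $f,K,\kappa$, such that the following holds with probability $0.99$ if $\epsilon\le\epsilon_0$ and $n\ge C_1d\log(d/r)/\epsilon$. From any unit vector within $D_0$ of $\mathcal S$, robust gradient descent reaches distance $C_1(\sigma\sqrt\epsilon+r)$ in $O(1+\log(1/r))$ steps.*

*Proof.* We may assume $r$ is below a small constant. For a unit vector $u$, let $\beta'$ be a nearest point of $\mathcal S$, and put $h=u-\beta'$ and $D=\|h\|$. The random gradient $(f(u\cdot X)-Y)f'(u\cdot X)X$ has mean $\nabla$ with $\|\nabla\|\le CD$. Its covariance is at most $C(D^2+\sigma^2)I$.

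By Taylor's theorem, $f'(u\cdot X)\,h\cdot X$ is within $CD^2$ of $f(u\cdot X)-f(\beta'\cdot X)$ in $L^2$. For $D\le\kappa/(2C)$ it follows that
$$\nabla\cdot h\ge\Delta(u)^2-CD^2\Delta(u)\ge\kappa^2D^2/2.$$
A small constant step size $s$ therefore gives $\|h-s\nabla\|\le(1-3c)D$ for a constant $c>0$.

The adversary can make the iterates depend on the whole sample, so we need gradient estimates that hold uniformly. Keep the iterates on the $r$-net of the sphere obtained by rounding to $(r/\sqrt d)\mathbb Z^d$ and normalizing. It has $(C/r)^d$ points. By Fact 2.8 and a union bound, the robust estimate satisfies $\|\hat\nabla-\nabla\|\le C\sqrt\epsilon(D+\sigma)$ at all of them.

One step computes $u^+=u-s\hat\nabla$, normalizes it, and rounds it to the net. We have $\|u^+/\|u^+\|-\beta'\|\le\|u^+-\beta'\|/\|u^+\|^{1/2}$ and $\|u^+\|\ge1-\|u^+-\beta'\|$. So for small $D$ and $\epsilon$, the new distance is at most $(1-c)D+C(\sigma\sqrt\epsilon+r)$. This recursion keeps $D$ small and gives the claim. ∎

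**Proof of Theorem 4.1.** We have $\Delta(u)\le C\|u-\beta^\star\|$ with some $C\ge1$. Put $\delta'=\delta/(4C)$. Choose $\eta$ from Theorem 3.4 for accuracy $\delta'$, and then $\theta$ from Proposition 4.6. That proposition applies because $m(f)\ne2$. With $C_\eta$ its trace bound, set
$$\lambda=\theta^2/\sqrt{C_\eta},\qquad T=\lceil\lambda^{-2}\rceil,\qquad J=\lceil2\log(200T)\,(4d)^{4/\theta^8}\rceil.$$

Condition on a sample for which Lemma 4.4 holds. Consider a node with $\delta'<\|w\|\le1$, as is the case at the root. By Lemma 4.5, except with probability $1/(100T)$, some branch of Algorithm 2 has all its guesses satisfying (7).

By Theorem 3.4, the pair on that branch is not calibrated. Hence $w^\top Mw>\theta^4$. Since $\operatorname{Tr}M\le C_\eta$, some output eigenvector has $|e\cdot w|\ge\lambda$. One of the two vectors $b\pm\lambda e$ then lowers $\|w\|^2$ by at least $\lambda^2$. It has norm at most $2$, so it is a child of $b$.

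Following such children, with probability $0.99$ we reach a node with $\|w\|\le\delta'$ within $T$ steps. Normalizing at most doubles this distance. The tree has constant depth and polynomial degree, which proves (a) and the running time.

Lemma 4.7 gives $\Delta(\beta_0)^2\le(2C\delta')^2+\delta^2/2\le\delta^2$, which is (b). Under stability, $\operatorname{dist}(\beta_0,\mathcal S)\le\delta/\kappa$, and Lemma 4.8 gives (c). For $\epsilon=0$, use exact calibration throughout. ∎

## 5 A Matching Lower Bound

An SQ algorithm with tolerance $\tau$ sees the data only by asking for expectations of $[-1,1]$-valued functions, which are answered up to error $\tau$. This corresponds to about $\tau^{-2}$ samples. We use mixture contamination, $(1-\epsilon)P+\epsilon P'$. The adversary of Definition 2.1 with budget $2\epsilon$ can simulate it with high probability.

A design has the *small-ball property* if $\mathbb P(|u\cdot X|\le t)\le Kt$ for all unit $u$ and $t>0$.

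**Theorem 5.1.** *Let $m$ be an integer with $3\le m\le m(f)$. Let $\zeta$ be Gaussian and fix $\sigma\in(0,1]$. There are $K,\delta>0$, depending only on $f$ and $m$, such that the following holds for all $\epsilon,\gamma\in(0,1/2)$ and all large $d$. No SQ algorithm with tolerance $d^{-m/2+\gamma}$ and at most $\exp(d^{\gamma/(2m)})$ queries achieves (a) or (b) of Theorem 4.1 with probability $1/2$ on all isotropic $K$-designs under $\epsilon$-contamination.*

*If $f$ is even, this holds for designs with the small-ball property when $m=3$. For such links and designs it also holds with $m=2$ and no contamination.*

*Proof.* **Completing a mask.** Take a mask of order $m-1$ on a level set $f^{-1}(y_0)$, with Gaussian $\mathcal N(a,s^2)$. Its variance is matched, so $s>0$. By the Richter–Tchakaloff theorem [BT06], we may replace it by a finitely supported law on the same set with the same first $2m-2$ moments. Let $\nu$ be its image under $z\mapsto(z-a)/s$.

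On polynomials of degree at most $2m-1$, define
$$\Lambda(q)=\epsilon^{-1}\big(\mathbb E_{\mathcal N(0,1)}q-(1-\epsilon)\mathbb E_\nu q\big).$$
This agrees with the Gaussian mean up to degree $2m-3$, and is at least the Gaussian mean on $z^{2m-2}$. Hence $\Lambda(q^2)>0$ for all nonzero $q$ of degree less than $m$. Gauss quadrature for $\Lambda$ gives a probability measure $Q$ with $m$ atoms that represents $\Lambda$. So $\mu=(1-\epsilon)\nu+\epsilon Q$ has the first $2m-1$ moments of $\mathcal N(0,1)$.

**The instance.** Put $\rho=(1-d^{-2m})^{1/2}$. For a unit vector $v$, let $P_v^\mu$ be the following law. Its $v$-coordinate is $\rho Z+\sqrt{1-\rho^2}\,g$, for independent $Z\sim\mu$ and $g\sim\mathcal N(0,1)$. It is independently standard Gaussian on $v^\perp$.

Fix a small $p>0$, and put $c_2=s\sqrt p$ and $c_1=(1-c_2^2)^{1/2}$. For a unit vector $v\in\mathbb R^{d-1}$, let $\beta^\star=(c_1,c_2v)$. Draw $X$ as follows.

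- With probability $p$, let $X=(a/c_1,\ \xi/\sqrt p)$ with $\xi\sim P_v^\nu$.
- Otherwise let $X=(t,0)$. Here $t$ is a nondegenerate Gaussian, chosen so that $X_1$ has mean $0$ and variance $1$. This is possible for small $p$.

This design is isotropic, and its constant $K$ does not depend on $d$ or $\epsilon$. In the first branch, $\beta^\star\cdot X=a+s\,v\cdot\xi$, so $\mathbb E|f(\beta^\star\cdot X)-y_0|=O(d^{-m})$. Replacing the label there by $y_0+\sigma\zeta$ costs $O(d^{-m}/\sigma)$ in total variation.

Generate the outliers in the same way, but in the first branch use $Q$ in place of $\nu$ and the label $y_0+\sigma\zeta$. The contaminated law is then within $O(d^{-m}/\sigma)$ of the image of $P_v^\mu$ under a randomized map that does not depend on $v$.

**Success reveals $v$.** Write a unit vector as $u=(u_1,u_2v+h)$ with $h\perp v$. Then $\Delta(u)$ is a continuous function of $(u_1,u_2,\|h\|,\rho)$, and this function does not depend on $d$.

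Suppose it vanishes at $\rho=1$. The second branch gives $f(u_1t)=f(c_1t)$ for all $t$. Since $f$ is continuous and non-constant, $|u_1|=c_1$. The first branch forces $h=0$, since otherwise $f\equiv y_0$. Thus $|u_2|=c_2$.

By compactness, there is $\delta\in(0,c_2/2)$ such that, for large $d$, each of $\Delta(u)\le\delta$ and $\|u-\beta^\star\|\le\delta$ implies $|u_2|\ge c_2/2$.

**Queries do not reveal $v$.** Random sampling gives a set $\mathcal V$ of $\exp(\Omega(d^{\gamma/m}))$ unit vectors with pairwise inner products at most $d^{-1/2+\gamma/(2m)}$ in absolute value. Let $L_v$ be the density of $P_v^\mu$ with respect to $\mathcal N(0,I)$. Put $a_j=\mathbb E_\mu\mathrm{He}_j(\cdot;1)/\sqrt{j!}$. These numbers vanish for $1\le j<2m$, and they are uniformly bounded by Cramér's inequality for Hermite functions. In Gaussian $L^2$,
$$\langle L_v-1,L_{v'}-1\rangle=\sum_{j\ge2m}a_j^2\rho^{2j}(v\cdot v')^j.$$
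This is $O(d^{2m})$ for $v=v'$, and $O(d^{-m+\gamma})$ for distinct $v,v'\in\mathcal V$.

Let $\tau=d^{-m/2+\gamma}$. Composing a query with the randomized map gives a bounded function of $\xi$. Let $I$ be the set of $v\in\mathcal V$ for which its mean under $P_v^\mu$ differs from its Gaussian mean by more than $\tau/2$. Applying Cauchy–Schwarz to a signed sum of the $L_v-1$ gives
$$|I|^2\tau^2/4\le O\big(|I|d^{2m}+|I|^2d^{-m+\gamma}\big).$$
Hence $|I|\le d^{O(m)}$.

Now draw $v$ uniformly from $\mathcal V$, and answer each query with its Gaussian mean whenever that is valid. The total variation error is below $\tau/2$. So with probability $1-o(1)$, the algorithm's run coincides with a run that is independent of $v$. By near-orthogonality, a fixed unit vector has $|u_2|\ge c_2/2$ for only $O(1)$ members of $\mathcal V$. A list of polynomial size therefore succeeds with probability $o(1)$.

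**Even links.** Let $\nu$ be uniform on $\{\pm1\}$. Take $\beta^\star=v\in\mathbb R^d$ and $X=R\xi$, where $\xi\sim P_v^\nu$ and $R\in[1/2,2]$ is independent with $\mathbb ER^2=1$.

Every unit marginal of $\xi$ has the form $\pm\alpha+\sqrt{1-\alpha^2}\,g$. Its density on $[-1/4,1/4]$ is bounded uniformly in $\alpha$. So $X$ is isotropic and sub-Gaussian, and it has the small-ball property.

The label may be replaced by $f(R)+\sigma\zeta$ at the same cost in total variation as before. At $\rho=1$, $\Delta(u)=0$ forces $u=\pm v$. The preceding argument now applies with $m=3$ and the completed law $\mu$. It also applies with $m=2$ and $\mu=\nu$, which matches three moments without outliers. ∎

### 5.1 Applications

Phase retrieval, GeLU and Swish each strictly decrease and then strictly increase. Their level sets have at most two points, so Proposition 3.2 gives the table in Section 1.

**Corollary 5.2 (Phase retrieval).** *Let $f(z)=z^2$, and consider $K$-designs with the small-ball property. In polynomial time, $\pm\beta^\star$ can be recovered to any fixed accuracy from $O(d^2\log d)$ clean samples. For $0<\epsilon\le\epsilon_0$, it can be recovered to error $O(\sigma\sqrt\epsilon+r)$ from $O(d^3\log d+d\log(d/r)/\epsilon)$ contaminated samples. Both exponents are optimal for SQ algorithms.*

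*Proof.* We have $\Delta(u)=\|((u-\beta^\star)\cdot X)((u+\beta^\star)\cdot X)\|_{L^2}$. The small-ball property with $t=1/(4K)$ bounds this below by $\|u-\beta^\star\|\|u+\beta^\star\|/(32K^2)$. So the model is stable with $\mathcal S=\{\pm\beta^\star\}$. There is no exact mask of order $2$, and $m(f)=3$. Apply Theorems 4.1 and 5.1. ∎

**Corollary 5.3 (GeLU and Swish with a margin).** *Suppose every $z>0$ is alone in its level set, as for GeLU and Swish. Suppose also that $\mathbb E[XX^\top\mathbb 1\{\beta^\star\cdot X\ge1/K\}]\succeq K^{-2}I$. Then Theorem 4.1 holds with $m=1$.*

*Proof.* Only Theorem 3.4 needs to be revisited. In its proof, (4) with $j=1$ gives $W=0$ on $\{Z>0\}$. The margin condition passes to the limit as $\mathbb E[W^2\min(1,KZ_+)]\ge\delta^2/K^2$. This is a contradiction. ∎

## 6 Discussion and Future Work

**Running time.** The sample exponent is sharp, but the degree of the polynomial running time is large. It depends on the link, the noise law, $K$ and $\delta$, through a compactness argument. In part (c) it does not depend on $\epsilon$ or $r$. Explicit constants and faster algorithms remain open.

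**Scope of the lower bound.** Theorem 5.1 concerns SQ algorithms, and its designs are aligned with $\beta^\star$. For general links it addresses parts (a) and (b), and we do not claim that its instances are stable. Corollary 5.3 shows that further conditions on the design can lower the exponent. We do not know the exponent of every link under the small-ball property.

**Dependent noise.** We assume independent noise with two moments, whereas [DCB26] impose conditional moment assumptions up to order four. Large noise that depends on $X$ can mix different level sets and may change the exponent.

**Multi-index models.** Here level sets are typically hypersurfaces, which suggests replacing quadrature by cubature.

## Appendix A: Omitted Proofs of Section 4

### A.1 Proof of Lemma 4.2

First let $X$ be finitely supported. By Fact 2.5 we may take $G=\Psi_X(B_1)$, where each $\Psi_x$ is $1$-Lipschitz and $B$ is a Brownian motion independent of $X$. Itô's formula gives
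$$M_t:=\mathbb E[G\mid X,B_{[0,t]}]=X+\int_0^t\Gamma_s\,dB_s.$$
Here $\Gamma_s$ is the Jacobian of a Gaussian smoothing of $\Psi_X$, so $\|\Gamma_s\|_{\rm op}\le1$. Put $A=I-\int_0^1\Gamma_s\Gamma_s^\top ds$.

The martingale $u\cdot M_t$ has bounded quadratic variation. Hence $\mathrm{He}_j(u\cdot M_t;\langle u\cdot M\rangle_t)$ is also a martingale. It starts at $(u\cdot X)^j$ and ends at $\mathcal H_j(u;G,A)$.

For general $X$, apply this to $X_l=\mathbb E[X\mid\mathcal F_l]$, where the finite $\sigma$-fields $\mathcal F_l$ increase to $\sigma(X)$. These vectors satisfy $X_l\preceq_{\rm cx}G/2$. The triples $(X_l,G_l,A_l)$ are tight, and each of their moments is bounded uniformly in $l$. So the identities
$$\mathbb E\big[\phi(X_l)\big(\mathcal H_j(u;G_l,A_l)-(u\cdot X_l)^j\big)\big]=0,$$
for bounded continuous $\phi$, pass to a subsequential limit in law. Finally, take $\zeta$ independent of $(X,G,A)$. ∎

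### A.2 Proof of Lemma 4.4

Let $(X_i,Y_i)$ be the clean sample and $\mathbb E_n$ its empirical mean. We first show that, with probability $0.99$, the following hold for all $j\le k$ and all input functions $\psi$:
$$\|(\mathbb E_n-\mathbb E)[\psi\,(u\cdot X)^j]\|_{\rm sp}\le\theta/4,\tag{10}$$
$$\Big\|\frac1n\sum_is_i(u\cdot X_i)^j\Big\|_{\rm sp}\le\theta/4\quad\text{whenever }|s_i|\le1\text{ and }\sum_i|s_i|\le2\epsilon_0n.\tag{11}$$
By Markov's inequality, it suffices to make the expected suprema of the left sides arbitrarily small, for each $j$ and each cell.

**Reduction to Hermite matrices.** Attach $(G_i,A_i)$ to each sample by Lemma 4.2. By Jensen's inequality, we may replace $(u\cdot X_i)^j$ by $\mathcal H_j(u;G_i,A_i)$.

The product $\mathrm{He}_{\lceil l/2\rceil}\mathrm{He}_{\lfloor l/2\rfloor}$ is monic of degree $l$ and has the parity of $l$. So these products form a basis of the polynomials. Expanding in this basis writes $\mathcal H_j$ as a fixed linear combination of forms represented by matrices
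$$R=h_ph_q^\top\otimes A^{\otimes r}\otimes I^{\otimes s},\qquad p-q\in\{0,1\},\quad p+q+2r+2s=j,$$
where $h_p$ is $H_p(G)$ written as a vector. In particular $p,q\le m$. It suffices to treat one such $R$.

**Rademacher bound.** Let $h$ be the concatenation of $h_0,\dots,h_m$. Then $\mathbb Ehh^\top\preceq m!\,I$ and $\|h\|^2\le C(d+\|G\|^2)^m$. So the largest value of $\|h\|^2$ in the sample has mean at most $C(d+\log n)^m$. Put
$$\tau_n^2=(d+\log n)^m(\log d)/n.$$
This is arbitrarily small when $C_1$ is large.

Let $S=\mathbb E\|\mathbb E_nhh^\top\|_{\rm op}$. Symmetrization and Fact 2.6 give $S\le m!+C\tau_n\sqrt S$, so $S\le C$. Next, $RR^\top\preceq\|h\|^2h_ph_p^\top\otimes I$, and similarly for $R^\top R$. A second use of Fact 2.6 gives, for random signs $\gamma_i$,
$$\mathbb E\Big\|\frac1n\sum_i\gamma_iR_i\Big\|_{\rm op}\le C\tau_n.\tag{12}$$
By Jensen's inequality, the cases $j=1,2$ also bound the Rademacher complexities of the classes $\{b\cdot X\}$ and $\{X^\top\Sigma X\}$ by $C\tau_n$.

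**Truncation.** Consider the variables $\varrho=e^\top Re'$ for unit vectors $e,e'$. Reshape $e,e'$ into matrices $E,E'$ of Frobenius norm one. Then $|\varrho|\le\|E^\top h_p\|\|E'^\top h_q\|$, and Gaussian hypercontractivity gives $\mathbb E\varrho^2\le C$. By symmetrization, Fact 2.7 and (12), for $L\ge1$,
$$\mathbb E\sup_\varrho\mathbb E_n(|\varrho|-L)_+\le C/L+C\tau_n.$$
Since $|\varrho|\le L+(|\varrho|-L)_+$, the expected supremum in (11) is at most $C(\epsilon_0L+1/L+\tau_n)$.

For fixed $Y$, the product $\psi\,[\varrho]_L$ is an $O(L/\eta)$-Lipschitz function of $(b\cdot X,X^\top\Sigma X,\varrho)$. The class of these products is closed under negation. Symmetrization and Fact 2.7 therefore bound the expected supremum in (10) by $C(L\tau_n/\eta+1/L)$.

Choose $L$ large, then $\epsilon_0\le\theta^k$ small, and then $C_1$ large. This proves (10) and (11).

**Feasibility.** Let $\omega$ be the indicator of the unaltered points, and let $\tilde{\mathbb E}_c[p]=\mathbb E[\psi_c(X,Y)p(G,A)]$. Conditions (P1)–(P3) hold, and $\tilde F_{c,j}=F_{c,j}$. The fitting constraints follow from (10) and (11).

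**Accuracy.** Take any solution and any $\|u\|\le1$. The contribution of the unaltered points to the weighted sum differs from the full clean sum by an expression covered by (11). Let $O_{c,j}$ be the contribution of the altered points. Then
$$|\tilde F_{c,j}(u)-F_{c,j}(u)-O_{c,j}|\le2\theta.$$

Since $k$ is even, $O_{c,k}\ge0$. This gives the one-sided bound in (6). Also $F_{c,k}(u)\ge0$, so $O_{c,k}\le\tilde F_{c,k}(u)+2\theta\le C$ by (5). For $j<k$, Hölder's inequality gives
$$|O_{c,j}|\le\epsilon^{1-j/k}O_{c,k}^{j/k}\le C\theta.$$
If $\epsilon=0$, every $O_{c,j}$ vanishes. ∎
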